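# Exact Linear Imputation of Stationary Multivariate Time Series under Random Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence guarantee says that an imputation algorithm settles down. It does not say whether the true values can be found. We determine which missing cells of a weakly stationary series with $m$ attributes can be linearly imputed with zero error. The spectrum is arbitrary and known. The missing pattern is independent of the values, is a stationary function of an i.i.d. sequence, and observes every attribute with positive probability. Counting degrees of freedom gives the wrong answer, and we prove that all further obstructions come from linear dependency models over finite windows. Every cell is recoverable exactly when no such model carries more of the spectrum than the observations can resolve on it. In general, one deterministic model decides, cell by cell, what is recoverable, even when the series does not obey that model. For independently missing cells there are at most $m$ phase transitions. For bounded spectral densities and exact dependency filters, collaborative imputation converges to the truth at every recoverable cell.

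## 1 INTRODUCTION

Collaborative imputation [1] describes a multivariate series by dependency models, which relate a cell to other attributes and nearby times. It fills all missing cells together by reducing the violation of these models. The analysis in [1] concerns the decrease of this cost and of its gradients, and leaves a more basic question. When do the dependencies determine the missing values, and how much missing data can they tolerate?

A natural guess is that observations need only outnumber the degrees of freedom of the series. For several attributes this is false.

**Example 1.** Let $S,S'$ be uncorrelated sources with flat spectra on disjoint bands, covering 75% and 9% of all frequencies. Two sensors record
$$X_{t,1}=S_t+S'_t,\qquad X_{t,2}=S_{t-1}+S'_{t-1/2}.$$
Each cell is observed independently with probability $p$. Counting suggests a single threshold at $2p=0.84$. In fact there are two, and neither is at $p=0.42$ (Section A.11).

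| Observation rate | Missing cells that can be imputed exactly |
|---|---|
| $p<0.3$ | none |
| $0.3\le p<0.5$ | those whose partner in the pair $\{(t-1,1),(t,2)\}$ is observed |
| $p\ge0.5$ | all |

The middle regime is governed by the rule $x_{t,2}=x_{t-1,1}$, which the series does not satisfy.

### 1.1 Challenges

The range of a spectral density matrix can be any measurable family of subspaces. There is no smoothness to use and no finite state to propagate. Recovery of one cell may use infinitely many observations, and exact ranks are not preserved when the spectrum is approximated. We must therefore extract finite-window structure from a series that is not assumed to have any.

### 1.2 Contributions

To each finite-window linear dependency model $U$ we attach two numbers. Its *load* $\lambda(U)$ measures the part of the spectrum that obeys it. Its *capacity* $\rho(U)$ counts the independent observations of its solutions per time step. Under Assumption 1 below, we prove the following.

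1. The number of degrees of freedom per time step that the observations leave undetermined is exactly $\max_U\{\lambda(U)-\rho(U)\}$ (Theorem 4).
2. Almost surely, a cell is recoverable if and only if the smallest maximizing model determines it (Theorem 5).
3. For independently missing cells, this model changes at most $m$ times as the rate varies (Proposition 6). Away from these rates, and for bounded spectral densities, we obtain the order of the error under small noise (Proposition 8).
4. For bounded spectral densities and an exact dependency filter, collaborative imputation reaches the truth at every recoverable cell (Proposition 9).

All proofs are in Appendix A.

## 2 FOUNDATIONS

### 2.1 Incomplete Time Series

A cell is a pair $c=(t,j)\in\mathbb Z\times\{1,\dots,m\}$. Let $O$ be the random set of observed cells and $M$ its complement.

**Assumption 1.**

- **1.1** $X=(X_t)$ is a centered, weakly stationary series in $\mathbb C^m$. Its spectral measure is $f(\theta)\,d\theta/2\pi+F_s$, with $F_s$ singular.
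- **1.2** There is an i.i.d. sequence $\xi$, independent of $X$, and a measurable map $\phi$ such that the set of attributes observed at time $t$ is $\phi((\xi_{t+s})_{s\in\mathbb Z})$.
- **1.3** If $F_s\ne0$, every attribute is observed with positive probability.

Assumption 1.2 covers independent losses and simultaneous sensor failures. It also covers bursts driven by a stationary irreducible aperiodic finite Markov chain [2].

**Definition 1.** Given $O$, let $\mathrm{err}(c)$ be the infimum of $\mathbb E_X|X_c-Y|^2$ over finite linear combinations $Y$ of observed cells. The cell $c$ is *recoverable* if $\mathrm{err}(c)=0$.

For a real Gaussian series, nonlinear estimators do no better.

Write $\ell^2=\ell^2(\mathbb Z;\mathbb C^m)$ and $\hat u(\theta)=\sum_tu_te^{-it\theta}$. Let $T$ be the time shift, $\Pi_Y$ the projection onto a subspace $Y$, and $P_S$ the projection onto a set $S$ of cells or times. We write $Y|_S$ for the space of restrictions to $S$. Put
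$$W(\theta)=\operatorname{range}f(\theta),\qquad C=\{u\in\ell^2:\hat u(\theta)\in W(\theta)\text{ a.e.}\},\qquad A=\ell^2(M).$$
Then $V=C\cap A$ consists of the perturbations that fit the spectrum and are invisible in the observations.

### 2.2 Dimension per Time Step

A random closed subspace $Y(\xi)$ is *$L$-stationary* if shifting $\xi$ by $L$ shifts $Y$ by $L$. Its von Neumann dimension is
$$\operatorname{Dim}Y=\tfrac1L\,\mathbb E\operatorname{tr}(P_{[0,L)}\Pi_Y).$$
Ordinary dimension is written $\dim$. Sums and images of subspaces are always closed up.

Uniformly bounded $L$-stationary operators form a von Neumann algebra with a finite faithful normal trace. We use the following standard consequences [3].

- **(D1)** If $Y\subseteq Y'$, then $\operatorname{Dim}Y\le\operatorname{Dim}Y'$, with equality only if $Y=Y'$ almost surely. Dimension is continuous along increasing sequences, and $\operatorname{Dim}Y^\perp=m-\operatorname{Dim}Y$.
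- **(D2)** $\operatorname{Dim}(Y+Y')+\operatorname{Dim}(Y\cap Y')=\operatorname{Dim}Y+\operatorname{Dim}Y'$.
- **(D3)** $\operatorname{Dim}Y=\operatorname{Dim}(Y\cap\ker B)+\operatorname{Dim}(BY)$ for every $B$ in the algebra.
- **(D4)** $\operatorname{Dim}Y\le\frac1L\mathbb E\dim Y|_{[0,L)}$, since the trace of a positive contraction is at most its rank.

A deterministic shift-invariant space with Fourier fibers $Y(\theta)$ has $\operatorname{Dim}Y=\int\dim Y(\theta)\,d\theta/2\pi$.

### 2.3 Dependency Models

**Definition 2.** A *dependency model* is the solution space of finitely many linear equations over a sliding window,
$$U=\Big\{u\in\ell^2:\sum_{|s|\le n}R_su_{t+s}=0\text{ for all }t\Big\}.$$
Its fiber is $U(\theta)=\ker\sum_sR_se^{is\theta}$. The model *determines* $c$ if every $u\in U$ that vanishes on $O$ also vanishes at $c$.

These are exact, homogeneous versions of the linear models fitted in [1]. Let $\mathcal L_1$ be the set of all of them, including $\{0\}$ and $\ell^2$. Let $\mathcal L_L\supseteq\mathcal L_1$ be the class obtained by imposing the equations only for $t\in L\mathbb Z$.

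**Definition 3.** The *load*, *capacity* and *overload* of $U$ are
$$\lambda(U)=\operatorname{Dim}(C\cap U),\qquad\rho(U)=\operatorname{Dim}U-\operatorname{Dim}(A\cap U),\qquad\Phi(U)=\lambda(U)-\rho(U).$$

We use $\rho$ for other stationary subspaces too. By (D1) and (D2),
$$\rho(U)=\operatorname{Dim}A^\perp-\operatorname{Dim}(A^\perp\cap U^\perp).\tag{1}$$

**Lemma 1.** The class $\mathcal L_L$ is closed under intersections, sums, orthogonal complements and $T$. Each member has dimension in $\frac1L\mathbb Z$, and its finitely supported elements are dense in it. For $U\in\mathcal L_1$,
$$\lambda(U)=\int\dim\big(W(\theta)\cap U(\theta)\big)\frac{d\theta}{2\pi},\qquad\rho(U)=\lim_{n\to\infty}\frac1n\,\mathbb E\dim (P_OU)|_{[0,n)}.$$

Thus the load does not involve the missing pattern, and the capacity does not involve the series.

## 3 RECOVERABILITY

### 3.1 From Infinite Range to Finite Windows

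The first lemma shows that periodic models cannot be more overloaded than ordinary ones.

**Lemma 2.** Let $C$ be closed and shift-invariant, and let $A$ be any 1-stationary subspace. For every $L$, the supremum of $\Phi$ over $\mathcal L_L$ is attained by a member of $\mathcal L_1$.

The second shows that the invisible perturbations in a long window depend, up to small rank, only on the randomness in that window.

A *local constraint of range $w$* is a space $A(\xi)=\{u:u_t\in A_t\text{ for all }t\}$, where the subspace $A_t\subseteq\mathbb C^m$ is a fixed measurable function of $\xi_{t-w},\dots,\xi_{t+w}$. For finite-dimensional spaces put
$$\Delta(Y,Y')=\dim Y-\dim(Y\cap Y').$$

**Lemma 3.** Let $C$ be closed and shift-invariant, let $A$ be a local constraint of range $w$, and put $V(\xi)=C\cap A(\xi)$. Obtain $\xi^*$ from $\xi$ by independently resampling all entries outside $[w,L-w)$. Then
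$$\mathbb E\,\Delta\big(V(\xi)|_{[0,L)},\,V(\xi^*)|_{[0,L)}\big)=o(L)\qquad(L\to\infty).$$

Freezing the randomness outside a window therefore yields a deterministic block model whose overload is almost $\operatorname{Dim}V$. Lemma 2 then removes the blocks.

### 3.2 Main Results

**Theorem 4.** Let $C\subseteq\ell^2$ be any closed shift-invariant subspace. Let $A$ be either $\ell^2(M)$ under Assumption 1.2, or a local constraint. Then
$$\operatorname{Dim}(C\cap A)=\max_{U\in\mathcal L_1}\{\lambda(U)-\rho(U)\}.\tag{2}$$
There is a smallest maximizer $U_*$, and $C\cap A\subseteq U_*$ almost surely.

We call $U_*$ the *effective model*. It depends only on $W$ and on the law of the missing pattern.

**Theorem 5.** Under Assumption 1, almost surely, the following are equivalent for every cell $c$:

- (a) $c$ is recoverable;
- (b) every element of $V$ vanishes at $c$;
- (c) $U_*$ determines $c$.

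In particular, all cells are almost surely recoverable if and only if
$$\lambda(U)\le\rho(U)\quad\text{for every dependency model }U.\tag{3}$$

The choice $U=\ell^2$ in Formula 3 is the counting condition. For $m=1$ there is no other nonzero model, so the new phenomena begin at $m=2$.

Assumption 1.2 cannot be weakened to stationarity and ergodicity. Take $m=1$, and let $f$ be the indicator of a $\pi$-periodic set covering half the frequencies. Observe the even or the odd times according to one fair coin. Formula 3 holds, but the observed and missing cells are uncorrelated.

## 4 THRESHOLDS AND NOISE

### 4.1 Phase Transitions

**Proposition 6.** Under Assumption 1, let cells be observed independently with probability $p\in(0,1)$.

1. The effective model decreases with $p$ and changes at no more than $m$ *critical rates*. At every other rate it is the unique maximizer in Formula 2.
2. Almost surely, a missing cell $c$ is recoverable if and only if some finitely supported $g\perp U_*$ has $g(c)=1$ and support in $O\cup\{c\}$.

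Thus recoverability has a certificate involving finitely many cells, although the recovery itself may use infinitely many.

Let $r=\operatorname{Dim}C$ be the average rank of $f$. Call $X$ *balanced* if $\lambda(U)\le\frac rm\operatorname{Dim}U$ for all $U\in\mathcal L_1$. For such series, counting is correct.

**Proposition 7.** Under Assumption 1, let $X$ be balanced and let every cell be observed with probability $p$, not necessarily independently. Almost surely, all missing cells are recoverable if $r\le pm$, and none is if $r>pm$.

**Example 2.** Let $m$ sensors record one white source with delays $\tau_1,\dots,\tau_m$. If no two delays differ by an integer, the series is balanced, and everything is recoverable exactly when $p\ge1/m$. If all delays are integers, independent missingness destroys a fraction $(1-p)^m$ of the cells.

### 4.2 Noisy Series

The effective models also control series of full rank whose components have very different sizes. Consider
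$$X^\sigma=X^{(0)}+\sigma X^{(1)}+\dots+\sigma^KX^{(K)},\qquad0<\sigma\le1.$$
The components are mutually uncorrelated stationary series with bounded spectral densities and no singular parts. The last may be white noise. Let $U^{(k)}$ be the effective model of $X^{(0)}+\dots+X^{(k)}$.

**Proposition 8.** Let cells be observed independently at a rate $p\in(0,1)$ that is critical for none of these partial sums. Almost surely, the error of $X^\sigma$ at each missing cell $c$ satisfies
$$a\,\sigma^{2k}\le\mathrm{err}(c)\le b\,\sigma^{2k},$$
where $k$ is the first index for which $U^{(k)}$ does not determine $c$. The constants $a,b\in(0,\infty)$ depend on $c$, $O$ and the spectra, but not on $\sigma$. If there is no such index, the error is zero.

## 5 APPLICATIONS

### 5.1 Collaborative Imputation

An *exact dependency filter* is a bounded convolution operator $R$ with $\ker R(\theta)=W(\theta)$ almost everywhere. Its window may be infinite. One always exists, namely $R(\theta)=I-\Pi_{W(\theta)}$. After rescaling, each nonzero row of this filter expresses a cell in terms of the other cells.

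Algorithm 1 is the fixed-model gradient update of [1] for the formal cost $\frac12\sum_c|(Rx)_c|^2$. Infinite sums are taken in mean square.

**Algorithm 1.**

1. Set $x^{(0)}=X$ on $O$ and $x^{(0)}=0$ on $M$.
2. For $k=0,1,\dots$, set $x^{(k+1)}=x^{(k)}-\eta P_MR^*Rx^{(k)}$.

**Proposition 9.** Under Assumption 1, suppose that $f$ is bounded, $F_s=0$, $R$ is an exact dependency filter, and $0<\eta<2/\|R\|^2$. For almost every $O$, each $x_c^{(k)}$ converges in mean square. The limit is $X_c$ if and only if $U_*$ determines $c$.

### 5.2 Long-Range Random Operators

Theorem 4 also has a consequence outside imputation.

**Proposition 10.** Let $H$ be convolution on $\ell^2(\mathbb Z)$ with a bounded real symbol $h$, plus a bounded real i.i.d. diagonal potential. Suppose that $h$ agrees with no rational function of $e^{i\theta}$ on a set of positive measure. Then the integrated density of states of $H$ is continuous.

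The potential may be Bernoulli, and no decay rate is required of the convolution.

## 6 RELATED WORK

**Imputation.** Kolmogorov [4] and Rozanov [5] characterize exact interpolation when finitely many times are missing. For a positive fraction of missing cells, matrix estimation [6] and Fourier $\ell^1$ minimization [7] give error bounds under low-rank or concentration assumptions. Theorem 5 is necessary and sufficient for every spectrum. The convergence mechanism of Proposition 9 is classical in band-limited restoration [8]. The new part is the identification of the cells at which the limit is correct.

**Sampling.** Landau [9] gives necessary densities for stable sampling. Venkataramani and Bresler [10] give multichannel versions, indexed by subsets of channels. Example 1 shows that under random loss neither subsets of attributes nor models without lags suffice. Completeness of scalar exponential systems is studied for random frequencies in [11, 12] and for universal sets in [13]. Lyons [14] proves uniqueness for every closed subspace of $\ell^2$, using a determinantal sample tailored to that subspace. Our missing pattern is not designed for the series. Haikin, Zamir and Gavish [15] study random subframes empirically.

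**Codes and methods.** Dependency models are the convolutional codes of Forney [16] over $\mathbb C$. Doubly transitive binary linear codes achieve erasure capacity [17], while Formula 2 gives the exact shortfall when the only assumed symmetry is the time shift. Variational rank formulas, and the device of pinning coordinates to zero, appear for sparse random matrices in [18]. Lemma 1 is a standard approximation argument of the kind in [19]. The uniqueness argument in Lemma 2 follows the idea behind the Harder–Narasimhan filtration [20], and Proposition 6 uses the monotonicity idea of Topkis [21].

## 7 CONCLUSION

Under Assumption 1, exact linear imputation is decided by comparing load with capacity on finite-window dependency models, and the most overloaded model identifies every recoverable cell. The results assume a known spectrum and missingness independent of the values. They give no convergence rate and no bound on the window of the effective model. Finding that model from a finite incomplete sample remains open.

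## REFERENCES

[1] Y. Sun et al. Collaborative imputation for multivariate time series with convergence guarantee. ICDE, 2025. (Only the proof appendix was consulted; the bibliographic details are from memory.)

[2] N. Friedman, D. Ornstein. On isomorphism of weak Bernoulli transformations. Adv. Math., 1970.

[3] M. Takesaki. *Theory of Operator Algebras I*, Chapter V. Springer, 1979.

[4] A. Kolmogorov. Interpolation und Extrapolation von stationären zufälligen Folgen. Izv. Akad. Nauk SSSR, 1941.

[5] Yu. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.

[6] A. Agarwal, M. Amjad, D. Shah, D. Shen. Model agnostic time series analysis via matrix estimation. arXiv:1802.09064.

[7] W. Burstein, A. Iosevich, A. Mayeli, H. Nathan. Fourier minimization and imputation of time series. arXiv:2506.19226.

[8] D. Youla. Generalized image restoration by the method of alternating orthogonal projections. IEEE Trans. Circuits Syst., 1978.

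[9] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math., 1967.

[10] R. Venkataramani, Y. Bresler. Multiple-input multiple-output sampling: necessary density conditions. IEEE Trans. Inf. Theory, 2004.

[11] K. Seip, A. Ulanovskii. The Beurling–Malliavin density of a random sequence. Proc. AMS, 1997.

[12] S. Ghosh. Determinantal processes and completeness of random exponentials: the critical case. arXiv:1211.2435.

[13] S. Bertolini, E. Florit-Simon, L. Liehr, M. Taylor. Universal completeness of exponentials. arXiv:2609.20805.

[14] R. Lyons. Determinantal probability measures. Publ. Math. IHÉS, 2003.

[15] M. Haikin, R. Zamir, M. Gavish. Random subsets of structured deterministic frames have MANOVA spectra. arXiv:1701.01211.

[16] G. D. Forney. Convolutional codes I: algebraic structure. IEEE Trans. Inf. Theory, 1970.

[17] S. Kudekar et al. Reed–Muller codes achieve capacity on erasure channels. IEEE Trans. Inf. Theory, 2017.

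[18] A. Coja-Oghlan et al. The rank of sparse random matrices. SODA, 2020.

[19] G. Elek. The rank of finitely generated modules over group algebras. Proc. AMS, 2003.

[20] G. Harder, M. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. Math. Ann., 1975.

[21] D. Topkis. Minimizing a submodular function on a lattice. Oper. Res., 1978.

## A PROOFS

### A.1 Proof of Lemma 1

Group $L$ consecutive times into one. A member $U$ of $\mathcal L_L$ becomes the kernel of a Laurent polynomial matrix $R(z)$.

Every subspace of $\mathbb C(z)^{mL}$ is both the kernel of such a matrix $R$ and the range of a square one $G$. Then $\ker R(z)=\operatorname{range}G(z)$ for all but finitely many $z$. Hence in $\ell^2$,
$$U=\ker R=\overline{\operatorname{range}G}.$$
Stacking the matrices $R$ gives intersections, concatenating the matrices $G$ gives sums, and $U^\perp=\ker G^*$. The images under $G$ of finitely supported vectors are dense in $U$, and $\operatorname{Dim}U=\operatorname{rank}(G)/L$. Shifting the equations shows that $TU\in\mathcal L_L$.

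Now let $L=1$. The formula for $\lambda$ follows from the fibers. Put $Y=P_OU$, so that $\operatorname{Dim}Y=\rho(U)$ by (D3), and let $b$ be the bandwidth of $G$.

The space $Y|_{[0,n)}$ is spanned by the restrictions of $P_OG\delta_c$, with the time of $c$ in $[-b,n+b)$. All but at most $4bm$ of these vectors are supported in $[0,n)$. So $Y$ contains a subspace supported in $[0,n)$ of dimension at least $\dim Y|_{[0,n)}-4bm$. Together with (D4), this gives
$$\mathbb E\dim Y|_{[0,n)}-4bm\le n\operatorname{Dim}Y\le\mathbb E\dim Y|_{[0,n)}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We have $\Phi(U)=\operatorname{Dim}(C\cap U)+\operatorname{Dim}(A\cap U)-\operatorname{Dim}U$. For $Y\in\{C,A\}$,
$$(Y\cap U)+(Y\cap U')\subseteq Y\cap(U+U').$$
Therefore (D2) gives
$$\Phi(U+U')+\Phi(U\cap U')\ge\Phi(U)+\Phi(U').\tag{4}$$
Also $\Phi(TU)=\Phi(U)$. Indeed, $TC=C$, the space $TA$ has the law of $A$, and the expected diagonal of an $L$-stationary projection is $L$-periodic.

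Let $s=\sup_{\mathcal L_L}\Phi$. Only finitely many dimensions occur in $\mathcal L_L$. Let $d$ be the largest one for which the supremum over models of that dimension is $s$. Choose $\gamma>0$ such that $\Phi\le s-\gamma$ on all models of larger dimension.

Suppose that $U,U'$ have dimension $d$ and overload above $s-\gamma/2$. Formula 4 gives $\Phi(U+U')>s-\gamma$. Hence $\operatorname{Dim}(U+U')=d$, and $U=U'$.

There is thus exactly one such $U$. It must attain $s$ and satisfy $TU=U$. Its equations then hold at every time, so $U\in\mathcal L_1$. $\blacksquare$

### A.3 Proof of Lemma 3

Let $L>4w$ and $F=[0,L)$. Put $r_\xi(S)=\dim V(\xi)|_S$ and $h(n)=\mathbb E\,r_\xi([0,n))$. Rank is submodular, so stationarity gives $2h(n)\ge h(n-1)+h(n+1)$. The increments of $h$ therefore decrease to some $\alpha\ge0$, and
$$h(n+k)-h(n)\ge k\alpha,\qquad h(L)=\alpha L+o(L).\tag{5}$$

First let $\xi'$ be obtained by resampling only the entries in $[-N,w)$. The constraints $A_t$ change only for $t\in J=[-N-w,2w)$. Every element of $V(\xi)$ that vanishes on $J$ thus belongs to $V(\xi')$. The restrictions of these elements to $F$ form a space of dimension $r_\xi(F\cup J)-r_\xi(J)$. By Formula 5,
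$$\mathbb E\,\Delta\big(V(\xi)|_F,V(\xi')|_F\big)\le h(L)-(L-2w)\alpha.$$
This bound does not depend on $N$. The same bound holds for resampling $[L-w,L+N)$.

Let $\xi^N$ equal $\xi^*$ on $[-N,L+N)$ and $\xi$ elsewhere. It arises from these two resamplings in succession. Since $\Delta$ satisfies the triangle inequality,
$$\mathbb E\,\Delta\big(V(\xi)|_F,V(\xi^N)|_F\big)\le2\big(h(L)-(L-2w)\alpha\big).\tag{6}$$

It remains to let $N\to\infty$. Let $\Psi(\xi)$ be the projection onto $V(\xi)|_F$. This finite matrix is measurable, because $V|_F$ is the range of $P_F\Pi_VP_F$ and $\Pi_V=\lim_k(\Pi_C\Pi_A)^k$ strongly.

The sequences $\xi^N$ and $\xi^*$ have the same product law and agree on $[-N,L+N)$. Approximating $\Psi$ in $L^1$ by functions of finitely many entries gives $\Psi(\xi^N)\to\Psi(\xi^*)$ in $L^1$. Along a subsequence the convergence is almost sure.

Finally, $\Delta(Y,Y')=\operatorname{rank}((I-\Pi_{Y'})\Pi_Y)$ is lower semicontinuous in $\Pi_{Y'}$. Fatou's lemma gives Formula 6 with $\xi^*$ in place of $\xi^N$. Its right side is $o(L)$. $\blacksquare$

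### A.4 Proof of Theorem 4

Both $C\cap U$ and $A\cap U$ lie in $U$. By (D2),
$$\operatorname{Dim}V\ge\operatorname{Dim}(V\cap U)\ge\Phi(U).\tag{7}$$
For the reverse inequality, first let $A$ be a local constraint of range $w$.

**Step 1: a deterministic hull.** Put $C_0=(\ker\mathbb E\Pi_V)^\perp$. This is a shift-invariant subspace of $C$. Each vector of $C_0^\perp$ is almost surely orthogonal to $V$. By separability, $V=C_0\cap A$ almost surely.

Let $V_1,V_2,\dots$ be independent copies of $V$. By the law of large numbers, the averages of $\Pi_{V_i}$ almost surely converge weakly to $\mathbb E\Pi_V$. A vector orthogonal to all $V_i$ therefore lies in $C_0^\perp$, so the $V_i$ span $C_0$. Given $\varepsilon>0$, (D1) provides $k$ with
$$\operatorname{Dim}(V_1+\dots+V_k)\ge\operatorname{Dim}C_0-\varepsilon.\tag{8}$$

**Step 2: a block model.** For every $\xi$, now set
$$V(\xi)=C_0\cap A(\xi),\qquad V'(\xi)=C_0^\perp\cap A(\xi)^\perp.$$
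Lemma 3 applies to both spaces. Let $F=[0,L)$ and $I=[w,L-w)$. Write $(a,b)$ for the sequence with values $a$ on $I$ and $b$ off $I$. By Fubini's theorem, there are numbers $\varepsilon_L\to0$ and, for each $L$, a fixed $b$ such that
$$\mathbb E\Big[\Delta\big(V(\xi)|_F,V(\xi_I,b)|_F\big)+\Delta\big(V'(\xi)|_F,V'(\xi_I,b)|_F\big)\Big]\le L\varepsilon_L.\tag{9}$$

Take any $a,a'$, any $u\in V(a,b)$ and any $g\in V'(a',b)$. We have $\langle u,g\rangle=0$, since $u\in C_0$ and $g\in C_0^\perp$. For $t\notin F$, the two sequences give the same $A_t$, so $u_t\perp g_t$. It follows that $u|_F\perp g|_F$.

Let $Z$ be the span of all the spaces $V(a,b)|_F$. We have just shown that $V'(a',b)|_F\subseteq Z^\perp$ for every $a'$. Define
$$U=\bigoplus_{i\in\mathbb Z}T^{iL}Z\in\mathcal L_L.$$
The projections onto $U$ and $U^\perp$ act block by block. Hence (D4) and Formula 9 give
$$\operatorname{Dim}(\Pi_{U^\perp}V)\le\varepsilon_L,\qquad\operatorname{Dim}(\Pi_UV')\le\varepsilon_L.\tag{10}$$

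**Step 3: its load and capacity.** Since $U$ is deterministic, the first bound in Formula 10 holds for each $V_i$. With Formula 8, this gives $\operatorname{Dim}(\Pi_{U^\perp}C_0)\le\varepsilon+k\varepsilon_L$. By (D3),
$$\lambda(U)\ge\operatorname{Dim}(C_0\cap U)\ge\operatorname{Dim}C_0-\varepsilon-k\varepsilon_L.$$
The second bound in Formula 10 gives
$$\operatorname{Dim}(A^\perp\cap U^\perp)\ge\operatorname{Dim}(V'\cap U^\perp)\ge\operatorname{Dim}V'-\varepsilon_L.$$
Applying Formula 1 to $U$ and to $C_0$, we get
$$\rho(U)\le\rho(C_0)+\varepsilon_L=\operatorname{Dim}C_0-\operatorname{Dim}V+\varepsilon_L.$$
By Lemma 2,
$$\max_{\mathcal L_1}\Phi\ge\Phi(U)\ge\operatorname{Dim}V-\varepsilon-(k+1)\varepsilon_L.$$
The number $k$ does not depend on $L$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves Formula 2 for local constraints.

**Step 4: general patterns.** The map $\phi$ in Assumption 1.2 takes finitely many values. It therefore agrees, outside an event of probability $\varepsilon$, with a function of finitely many entries. Let $\tilde A$ be the resulting local constraint.

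The space $A\cap\tilde A$ has codimension at most $m\varepsilon$ in both $A$ and $\tilde A$. By (D2), every stationary $Y$ satisfies
$$|\operatorname{Dim}(Y\cap A)-\operatorname{Dim}(Y\cap\tilde A)|\le m\varepsilon.$$
Each side of Formula 2 thus changes by at most $m\varepsilon$, and we let $\varepsilon\to0$.

The maximum is attained by Lemma 2. By Formula 4, maximizers are closed under intersection, so one of least dimension is the smallest. For this model Formula 7 consists of equalities, and (D1) gives $V\subseteq U_*$. $\blacksquare$

### A.5 Proof of Theorem 5

**Step 1: the singular part.** Decompose $X=X^{a}+X^{s}$ orthogonally according to the spectral measure, and suppose $F_s\ne0$. Fix an attribute $j$. Let $\chi_t$ indicate that $(t,j)\in O$, and put $p_j=\mathbb E\chi_t>0$. Then
$$\chi_tX_{t,j}=p_jX^s_{t,j}+p_jX^a_{t,j}+(\chi_t-p_j)X_{t,j}.$$
These three series are mutually uncorrelated.

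An i.i.d. shift has Lebesgue spectrum on centered functions, so $\chi_t-p_j$ has an absolutely continuous spectral measure. The spectral measure of the third series is a convolution with this measure, and is also absolutely continuous.

Filtering $\chi_tX_{t,j}$ by the indicator of a null set carrying $F_s$ therefore returns $p_jX^s_{t,j}$. This is a mean-square limit of finite linear combinations of observed cells, jointly in $(X,O)$. A subsequence converges for almost every fixed $O$.

Hence the closed span of the observations is the orthogonal sum of the span of all of $X^s$ and the span of the observed cells of $X^a$. We may assume $F_s=0$.

**Step 2: the unresolved space.** For finitely supported $g$,
$$\mathbb E\Big|\sum_c\overline{g(c)}X_c\Big|^2=\|f^{1/2}g\|^2,$$
where $f^{1/2}$ acts as a Fourier multiplier. Each $f^{1/2}\delta_c$ lies in $C$, because $f$ is integrable. Put
$$N=\{y\in C:y\perp f^{1/2}\delta_c\text{ for all }c\in O\}.$$
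A cell $c$ is recoverable exactly when $f^{1/2}\delta_c\perp N$.

Let $C_n$ be the part of $C$ supported on the frequencies at which all nonzero eigenvalues of $f$ lie in $[1/n,n]$. On $C_n$, the operator $f^{1/2}$ is bounded and invertible, and it maps $N\cap C_n$ onto $V\cap C_n$. Since $\operatorname{Dim}C_n\to\operatorname{Dim}C$, (D2) and (D3) give
$$\operatorname{Dim}N=\operatorname{Dim}V.\tag{11}$$

**Step 3: revealing cells.** Let $\tilde O\supseteq O$ satisfy Assumption 1.2 with the same $\xi$, and mark its spaces with tildes. We claim that the following almost sure identities are equivalent:
$$\tilde N=N,\qquad\tilde V=V,\qquad\tilde A\cap U_*=A\cap U_*.\tag{12}$$
The first two are equivalent by Formula 11 and (D1). The third implies the second because $V\subseteq U_*$.

Assume the second, and let $U$ maximize the overload $\tilde\Phi$ of $\tilde O$. By Theorem 4,
$$\operatorname{Dim}V=\tilde\Phi(U)\le\Phi(U)\le\operatorname{Dim}V.$$
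So $U$ also maximizes $\Phi$ and contains $U_*$. Moreover, $\tilde\Phi(U)=\Phi(U)$ forces $\tilde A\cap U=A\cap U$. Intersecting with $U_*$ gives the third identity.

Now choose one of the properties (a), (b), (c), and let $\tilde O$ be the set of all cells having it. This set contains $O$ and is a measurable shift-equivariant function of $\xi$, so it satisfies Assumption 1.2. By construction, the corresponding identity in Formula 12 holds. Hence all three hold, and every cell of $\tilde O$ has all three properties.

Finally, (b) holds for all cells exactly when $V=\{0\}$. By Theorem 4, this holds almost surely exactly when Formula 3 does. $\blacksquare$

### A.6 Proof of Proposition 6

Let $p<p'$, and couple the two patterns through independent uniform variables, so that $A'\subseteq A$. Let $U$ be any maximizer at $p'$ and $U_0$ any maximizer at $p$. Put $B=U\cap U_0$.

Formula 4 gives $\Phi_p(B)\ge\Phi_p(U)$, and optimality gives $\Phi_{p'}(U)\ge\Phi_{p'}(B)$. Adding these,
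$$\operatorname{Dim}(A\cap U)\le\operatorname{Dim}(A'\cap U)+\operatorname{Dim}(A\cap B)-\operatorname{Dim}(A'\cap B).$$
By (D1) and (D2), almost surely
$$A\cap U=(A'\cap U)+(A\cap B).\tag{13}$$

Suppose $B\ne U$. Lemma 1 provides finitely supported $u\in U$ and $g\in B^\perp$ with $\langle u,g\rangle\ne0$. With positive probability, all cells in their supports are missing at rate $p$ and observed at rate $p'$. On that event $u$ belongs to the left side of Formula 13, while $g$ is orthogonal to the right side. This contradiction shows that $U\subseteq U_0$.

Thus $U_*(p)$ decreases. Its dimension is an integer between $0$ and $m$, so it jumps at most $m$ times. At any other $p$, every maximizer lies in $U_*(p-\varepsilon)=U_*(p)$ for small $\varepsilon$, and hence equals $U_*(p)$.

For the second claim, a vector $g$ as described shows that $U_*$ determines $c$. Conversely, suppose there is no such $g$. By finite-dimensional duality, for every time interval $J$ containing $c$ there is $u\in U_*$ with $u(c)=1$ that vanishes on the observed cells in $J$.

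Almost surely, we can choose $J$ to begin and end with fully observed stretches longer than the window of $U_*$. Each defining equation then either lies inside $J$ or involves only zeros of $P_Ju$. So $P_Ju\in U_*\cap A$, and $U_*$ does not determine $c$. Theorem 5 completes the proof. $\blacksquare$

### A.7 Proof of Proposition 7

The operator $P_O\Pi_UP_O$ is a positive contraction with range in $P_OU$. Its trace per time step is $p\operatorname{Dim}U$. Hence $\rho(U)\ge p\operatorname{Dim}U$, and
$$\Phi(U)\le(r/m-p)\operatorname{Dim}U,$$
with equality for $U=\{0\}$ and $U=\ell^2$. So $U_*=\{0\}$ if $r\le pm$, and $U_*=\ell^2$ otherwise. Apply Theorem 5. $\blacksquare$

### A.8 Proof of Proposition 8

Fix one partial sum, with space $C$ and unique maximizer $U_*$. We first show that, almost surely, each missing cell $c$ determined by $U_*$ admits a vector
$$g\in C^\perp,\qquad g(c)=1,\qquad\operatorname{supp}g\subseteq O\cup\{c\}.\tag{14}$$

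Consider the dual problem, with spectral density $I-\Pi_{W(\theta)}$ and with observed and missing cells exchanged. Its spaces are $C^\perp$ and $A^\perp=\ell^2(O)$. By (D2), its overload at $U^\perp$ is
$$\Phi(U)+m-\operatorname{Dim}C-\operatorname{Dim}A.$$
Its effective model is therefore $U_*^\perp$. By Theorem 5, the spaces $C^\perp\cap\ell^2(O)$ and $U_*^\perp\cap\ell^2(O)$ almost surely vanish at the same cells.

So, conditionally on $c\in O$, a finite certificate as in Proposition 6 almost surely implies the existence of $g$ as in Formula 14. Neither event depends on whether $c$ itself is observed. By independence, the implication also holds conditionally on $c\in M$. This proves the claim.

Now let $k$ be as in the statement, and let $f^\sigma=\sum_i\sigma^{2i}f^{(i)}$ be the density of $X^\sigma$. If $k\ge1$, take $g$ from Formula 14 for the partial sum through $k-1$. Then $f^{(i)}\hat g=0$ for all $i<k$. If $k=0$, take $g=\delta_c$. The densities are bounded, so truncating $g$ gives
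$$\mathrm{err}(c)\le\int\hat g^*f^\sigma\hat g\,\frac{d\theta}{2\pi}\le\sigma^{2k}\|g\|^2\sum_i\|f^{(i)}\|_\infty.$$
If no index $k$ exists, the same argument applied to the full sum gives zero.

For the lower bound, $f^\sigma\succeq\sigma^{2k}\sum_{i\le k}f^{(i)}$. The error for this partial sum is positive by Theorem 5. $\blacksquare$

### A.9 Proof of Proposition 9

Since $RX=0$, induction on Line 2 of Algorithm 1 gives
$$X-x^{(k)}=G_kX,\qquad G_k=(I-\eta P_MR^*RP_M)^kP_M.$$
The kernel of $P_MR^*RP_M$ within $A$ is $\ker R\cap A=V$. By the spectral theorem and the choice of $\eta$, the self-adjoint operators $G_k$ converge strongly to $\Pi_V$.

Since $f$ is bounded, $(G_kX)_c$ converges in mean square. Its limit has variance $\|f^{1/2}\Pi_V\delta_c\|^2$. The operator $f^{1/2}$ is injective on $C\supseteq V$, so this variance is zero exactly when $\Pi_V\delta_c=0$. That is property (b) of Theorem 5. $\blacksquare$

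### A.10 Proof of Proposition 10

Let $v_t$ be the potential. The jump of the integrated density of states at $E$ is $\operatorname{Dim}\ker(H-E)$. Apply Theorem 4 with $m=2$ and
$$W(\theta)=\operatorname{span}(1,h(\theta)),\qquad A_t=\operatorname{span}(1,E-v_t).$$
Projection to the first attribute maps $C\cap A$ bijectively onto $\ker(H-E)$.

Both $\{0\}$ and $\ell^2$ have overload zero. Every other model has dimension one and a rational fiber. Its load is zero by the hypothesis on $h$, so its overload is at most zero. Hence the jump vanishes. $\blacksquare$

### A.11 Dependency Patterns in the Examples

A delay by $\tau$ is the multiplier $e^{-i\tau\theta}$ on $(-\pi,\pi)$.

**Example 1.** Here $W(\theta)$ is spanned by $(1,e^{-i\theta})$ on the first band and by $(1,e^{-i\theta/2})$ on the second. No rational function of $z=e^{i\theta}$ equals $e^{-i\theta/2}$ on a set of positive measure, since $z$ is not a square in $\mathbb C(z)$.

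The only model of dimension one with positive load is therefore $U_1=\{u:u_{t,2}=u_{t-1,1}\}$. Its load is $0.75$. Its capacity is $1-(1-p)^2$, the probability that a pair contains an observed cell. Formula 2 becomes
$$\operatorname{Dim}V=\max\{0,\ \ 0.75-2p+p^2,\ \ 0.84-2p\}.$$
The smallest maximizer is $\ell^2$ for $p<0.3$, is $U_1$ for $0.3\le p<0.5$, and is $\{0\}$ for $p\ge0.5$. Theorem 5 gives the table.

**Example 2.** Here $W(\theta)$ is spanned by $(e^{-i\tau_j\theta})_j$, and $r=1$. A proper model with positive load would give Laurent polynomials $a_j$, not all zero, such that
$$\sum_ja_j(e^{i\theta})e^{-i\tau_j\theta}=0$$
on a set of positive measure, and hence everywhere by analyticity. If no two delays differ by an integer, the exponents in this sum are distinct, so this is impossible. The series is then balanced, and Proposition 7 applies.

If all delays are integers, each value of the white source appears in exactly $m$ cells. It is lost precisely when all $m$ are missing.
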